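# Monte Carlo rate or finite termination: the memory cost of solving linear systems from random partial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver that sees a random set of rows at each iteration can converge exponentially on a consistent linear system with almost no memory. We prove that this fails for inconsistent systems and for systems with missing entries, and we find the optimal error. Suppose that each of $K$ iterations reveals a fresh, uniformly random fraction $l$ of $N$ data items, with $l$ bounded away from one, and put $R=Kl/(1-l)$. For a linear function of $N$ random signs with coefficients of comparable size, every algorithm that keeps $s$ bits has relative mean-square error at least $(1-o(1))/(1+R)$ whenever $(1+R)s=o(N)$. Averaging attains this value, while unlimited memory gives $(1-l)^K$. Conversely, with high probability a checklist of $O(s+\log^3N)$ bits counts every item exactly once within $O((N/s+\log N)/l)$ iterations. Consequently, for every incoherent matrix with $m\gg s$ rows, least squares from uniformly sampled rows is confined in the worst case to the Monte Carlo rate for $\Omega(m^2/s)$ row reads. The same holds for $\Omega(n^2/s)$ sweeps over a consistent, well-conditioned system of order $n\gg\sqrt s$ whose entries are missing independently in each sweep.

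## 1. Introduction

Consider a linear system
$$\mathbf A\mathbf x=\mathbf b,\qquad \mathbf A\in\mathbb R^{m\times n},\tag{1.1}$$
of which only a random part is available at each iteration. The solver may sample rows to save work, as the randomized Kaczmarz (RK) method does [17], or rows or entries may be lost each time the data are read. Xiao, Li and Needell [18] designed the randomized projected linear systems solver (RPLSS) for such partial access. They sought exponential convergence together with the finite termination of PLSS [3], for consistent and inconsistent systems, under limited memory and missing data.

If (1.1) is consistent and whole rows are missing, every visible equation holds at the solution, and a single stored vector suffices for exponential convergence. This paper treats two cases in which that argument fails: the system is inconsistent, or individual entries are missing. In both, the available memory determines a time before which no algorithm improves on the Monte Carlo rate.

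### 1.1. Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf A^\dagger$ for the pseudo-inverse, and $\mathbf e_i$ for a standard basis vector. For a string $y$, let $y^{i\to a}$ be $y$ with its $i$-th entry replaced by $a$. For a function $F$ on $\{\pm1\}^N$, set
$$\partial_iF(y)=\tfrac12\big(F(y^{i\to+})-F(y^{i\to-})\big).$$
Mutual information is measured in nats, and $O(\cdot)$ hides absolute constants.

### 1.2. Sampling methods and their memory

On an inconsistent system, RK converges only to a neighborhood of $\mathbf A^\dagger\mathbf b$ [11]. Averaging restores convergence, with squared error of order $1/k$ after $k$ row reads [12, 6]. This is the Monte Carlo rate. It is known to be optimal when there are so many rows that they are not revisited [6].

Once rows are revisited, exponential convergence becomes possible. The extended Kaczmarz method [21] and the extended RPLSS [18] obtain it by reading columns and storing a vector of length $m$. SAGA [4] and the residual-tracking method of Xie, Qi and Han [19] need only rows, but store a number for each row. SVRG [8] avoids this storage by making complete passes, which are unavailable when rows go missing. For missing entries, the method of Ma and Needell [9] converges either to a neighborhood of the solution or at a sublinear rate.

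Arjevani [1] proved limitations on variance reduction when the index of the sampled term is withheld. Sharan, Sidford and Valiant [15] proved memory lower bounds for regression from a stream of fresh equations. In our setting the data set is fixed and the indices are given.

The closest results are in the random-query model, where an algorithm with $s$ bits receives $k$ random coordinates of an $N$-bit string. Raz and Zhan [14] showed that zero-error computation of parity or majority needs $ks$ of order $N^2$, up to logarithms. Dinur [5] extended this to bounded error and gave a general bound in terms of total influence. These theorems concern Boolean outputs and do not determine the error of an estimate.

### 1.3. Our contributions

The data consist of $N$ items, such as rows or entries. Each of $K$ iterations reveals an independent, uniformly random fraction $l$ of them, with their indices. The algorithm may compute anything, but keeps only $s$ bits between iterations. Put
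$$R=\frac{Kl}{1-l}.\tag{1.2}$$
For small $l$, this is essentially the number of epochs. Below, $0<\varepsilon\le1/2$, $l\le1-\varepsilon$, and $\delta>0$ depends only on $\varepsilon$.

- **The optimal error.** Let $f=\sum_iy_ic_i$ with independent random signs $y_i$, and let $V=\sum_i\|c_i\|^2$. If $(1+R)s\le\delta V/\max_i\|c_i\|^2$, every algorithm has mean-square error at least $(1-\varepsilon)V/(1+R)$. A running sum attains $V/(1+R)$. The lower bound has a version in probability and a version for nonlinear $f$ (Theorems 2.5 and 3.1).

- **Finite termination.** With $O(s+\log^3N)$ bits besides the running sum, $f$ is computed exactly, with high probability, in $O((N/s+\log N)/l)$ iterations (Theorem 3.2). Thus the range of the lower bound is sharp up to a constant when the $\|c_i\|$ are comparable and $s\le N/\log N$ is large enough to run this algorithm.

- **Inconsistent systems.** For every matrix of rank $r$ and coherence $\mu$, with random sign noise in $\mathbf b$, the expected excess squared residual is at least $(1-\varepsilon)r/(1+R)$ while $(1+R)s\le\delta m/\mu$. Hence a constant contraction per epoch from sampled rows requires $\Omega(m/\mu)$ bits (Corollary 4.1).

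- **Missing entries.** For a family of consistent systems of order $2n$, almost all with condition number at most $16$, the mean-square error is at least $(1-\varepsilon)/(1+R)$ while $(1+R)s\le\delta n^2$ (Corollary 4.3).

Section 2 proves the lower bound, and Section 3 gives the two matching algorithms. Section 4 applies the results to (1.1), and Section 5 concludes.

## 2. The lower bound

### 2.1. The model

Item $i$ takes one of two values, coded by $y_i$, and $y$ is uniform on $\{\pm1\}^N$. Everything else about the problem is known to the algorithm. Iteration $k$ reveals a set $\tau_k\subseteq[N]$ and the values $y_{\tau_k}$. The sets are independent of each other and of $y$, and follow one of two rules:

- **(U)** $\tau_k$ is a uniformly random set of $lN$ indices. This is the rule of RPLSS, and $l=1/N$ gives uniform sampling of single items.
- **(B)** $\tau_k$ contains each index independently with probability $l$.

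An *$s$-bit algorithm*, with $s\ge1$, has a fixed initial state $M_0$ and states
$$M_k=\psi_k(M_{k-1},\tau_k,y_{\tau_k},\omega)\in\{0,1\}^s.$$
The maps $\psi_k$ are arbitrary, and $\omega$ is an independent random seed that is not charged to the memory. The output $\hat f$ is any function of $(M_K,\omega)$.

The target is a nonconstant function $f:\{\pm1\}^N\to\mathbb R^d$. Write $c_i=\partial_if$, which does not depend on $y_i$, and set
$$V=\sum_i\mathbb E\|c_i\|^2,\qquad W=\sum_{i\ne j}\mathbb E\|\partial_i\partial_jf\|^2,\qquad\gamma=\max_{i,y}\|c_i(y)\|.$$
For affine $f$, the $c_i$ are constant, $V$ is the variance of $f$, and $W=0$.

The proof follows the pattern of the van Trees inequality [7]. If item $i$ were never shown, the output would be independent of $y_i$. Reweighting by the likelihood ratio of that experiment gives an integration by parts formula. The main work is to bound the second moment of the resulting score. Its cross terms contain a product over the iterations, and we show that small memory lets us replace this product by its linear part.

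### 2.2. Erasure weights

Fix $0<\eta\le1/10$ and put $\zeta=\eta^2$. In this subsection the algorithm is deterministic and runs for $T$ iterations under rule (B), with probability $p\in[\eta,1-\eta]$. Put $q=1-p$ and $M=(M_1,\dots,M_T)$. The letter $C$ denotes constants that depend only on $\eta$.

Independently of everything else, draw $\beta$ uniformly from $[0,\eta]$, and let $J$ contain each index independently with probability $\beta$. Define
$$\Pi=(J,\ \tau_1\cap J,\dots,\tau_T\cap J).$$
Given $\Pi$, the string $y$ is still uniform, and the sets $\tau_t\setminus J$ still follow rule (B).

With $\Pi$, $y$ and $M_{t-1}$ frozen, define two quantities for distinct $i,j\notin J$:
$$I_t(i)=I(\mathbf 1_{i\in\tau_t};M_t),\qquad I_t(i,j)=I(\mathbf 1_{i\in\tau_t};\mathbf 1_{j\in\tau_t}\mid M_t).$$
The next lemma combines the usual superadditivity of information [2] with the pinning argument of [10, 13].

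**Lemma 2.1.** For every $t$,
$$\mathbb E\sum_{i\notin J}I_t(i)\le2s,\qquad\mathbb E\sum_{i,j\notin J,\ i\ne j}I_t(i,j)\le\frac{2s}{\eta}.$$

*Proof.* Condition on $(y,M_{t-1})$, which is independent of $(J,\tau_t)$, and write $X_i=\mathbf 1_{i\in\tau_t}$. For $\beta\in[0,1]$, let $G(\beta)$ be the mean of $I(M_t;X_J)$ when $J$ has density $\beta$. This is a polynomial with $0\le G\le s$. Differentiation gives
$$G'(\beta)=\sum_i\mathbb E\,I(M_t;X_i\mid X_{J\setminus\{i\}}),\qquad G''(\beta)=\sum_{i\ne j}\mathbb E\,I(X_i;X_j\mid M_t,X_{J\setminus\{i,j\}}).$$
The second formula uses
$$I(M_t;X_i\mid X_j,X_B)-I(M_t;X_i\mid X_B)=I(X_i;X_j\mid M_t,X_B),\qquad i,j\notin B,$$
which follows from the chain rule and independence of the $X_i$.

Thus $G$ is nondecreasing and convex, so $G'\le2s$ on $[0,\eta]$ and $\int_0^\eta G''\le2s$. Average over $\beta$ and discard the terms with an index in $J$. ∎

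Now fix $\Pi$. Consider strings $z\in\{+,-,*\}^N$ with no star in $J$, where a starred item is removed from every $\tau_t$. Let $\mathbb P_z$ be the resulting law of $M$. Let $\phi_t(z)$ be the probability of the transition from $M_{t-1}$ to $M_t$, and put $\Phi_t(z)=\prod_{u\le t}\phi_u(z)$. These are functions of $M$.

Removing $i$ from $\tau_t$ has the same effect as conditioning on $i\notin\tau_t$. Hence $\phi_t(z)\ge q\,\phi_t(z^{i\to*})$, and adding a star gives an absolutely continuous law.

Given $(\Pi,y,M_1,\dots,M_t)$, let $\pi_{t,i}$ be the probability that $i\notin\tau_t$, and let $\pi_{t,ij}$ be the probability that $i,j\notin\tau_t$. For $i\ne j$, Bayes' rule gives
$$\pi_{t,i}=q\,\frac{\phi_t(y^{i\to*})}{\phi_t(y)},\qquad\pi_{t,ij}=q^2\,\frac{\phi_t(y^{i\to*,\,j\to*})}{\phi_t(y)}.\tag{2.1}$$
The relative entropy of two laws $P,Q$ is at least $\sum(\sqrt P-\sqrt Q)^2$. Keeping one term of this sum yields
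$$\mathbb E_y\big[(\sqrt{\pi_{t,i}}-\sqrt q)^2\mid M_{t-1}\big]\le I_t(i),\qquad\mathbb E_y\big[(\sqrt{\pi_{t,ij}}-\sqrt{\pi_{t,i}\pi_{t,j}})^2\mid M_{t-1}\big]\le I_t(i,j).\tag{2.2}$$
The square roots can be removed at the cost of a factor $4$.

For $i\notin J$ and $a=\pm$, define
$$\lambda_t^{i,a}=\frac{\Phi_t(y^{i\to*})}{\Phi_t(y^{i\to a})},\qquad\Lambda_i=\max_{t\le T,\ a=\pm}|\log\lambda_t^{i,a}|,$$
with $\Lambda_i=\infty$ if $\Phi_T(y^{i\to*})=0$. Let $\chi$ equal $1$ on $[0,\zeta]$, equal $0$ on $[2\zeta,\infty]$, and be linear in between. Set
$$h_i=\chi(\Lambda_i),\qquad w_i=h_i\,\lambda_T^{i,y_i},\qquad v_i=y_iw_ic_i.$$
For $i\in J$, set $w_i=0$ and $v_i=0$. The cutoff $h_i$ discards the items that the algorithm follows closely. As a function of $(y,M)$, it does not depend on $y_i$. Also $0\le w_i\le e^{2\zeta}$.

**Lemma 2.2.** For every real function $F(y,M)$,
$$\mathbb E[y_iw_iF]=\mathbb E[w_i\,\partial_iF],\tag{2.3}$$
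where $\partial_i$ holds $M$ fixed. Moreover, $Z=\sum_iw_i\|c_i\|^2$ satisfies
$$\mathbb EZ\ge(1-\eta)V-C\gamma^2Ts.\tag{2.4}$$

*Proof.* Fix $\Pi$ and $i\notin J$. The probability of $(y,M)$, multiplied by $w_i$, equals $2^{-N}h_i\Phi_T(y^{i\to*})$. This does not depend on $y_i$, so summing over $y_i$ proves (2.3). The same formula gives
$$\mathbb E_yw_i=\mathbb E_{y^{i\to*}}h_i\ge1-\mathbb P_{y^{i\to*}}(\Lambda_i>\zeta).$$

Fix $a=\pm$. Under $\mathbb P_{y^{i\to a}}$, the process $\lambda_t=\lambda_t^{i,a}$ is a martingale with $\lambda_0=1$ and $\lambda_t=\lambda_{t-1}\pi_{t,i}/q$. Let $\nu$ be the first time that $|\log\lambda_t|>\zeta$. By (2.2),
$$\mathbb E_{y^{i\to a}}(\lambda_{\nu\wedge T}-1)^2\le C\sum_t\mathbb E_{y^{i\to a}}I_t(i).$$
On $\{\nu\le T\}$ we have $|\lambda_\nu-1|\ge1-e^{-\zeta}$ and $\lambda_\nu\le e^\zeta/q$. Therefore
$$\mathbb P_{y^{i\to*}}(\nu\le T)=\mathbb E_{y^{i\to a}}[\lambda_\nu\mathbf 1_{\nu\le T}]\le C\sum_t\mathbb E_{y^{i\to a}}I_t(i).$$
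Add the bounds for $a=\pm$, multiply by $\|c_i\|^2\le\gamma^2$, sum over $i\notin J$, and average. Lemma 2.1 and $\mathbb P(i\in J)\le\eta$ give (2.4). ∎

Define
$$\Gamma_t(i,j)=\frac{\pi_{t,ij}}{\pi_{t,i}\pi_{t,j}}-1\quad\text{if }w_iw_j>0,$$
and $\Gamma_t(i,j)=0$ otherwise. Here $i=j$ is allowed, with $\pi_{t,ii}=\pi_{t,i}$. On the indices with $w_i>0$, this is the conditional covariance matrix of the variables $\mathbf 1_{i\notin\tau_t}/\pi_{t,i}$. Hence $\Gamma_t$ is positive semidefinite. If $w_i>0$, the definition of $h_i$ and $p\ge\eta$ give
$$\pi_{t,i}\ge qe^{-4\zeta},\qquad\Gamma_t(i,i)\le\frac{p+e^{4\zeta}-1}{q}\le(1+5\eta)\frac pq.\tag{2.5}$$

The following estimate is the central step.

**Lemma 2.3.** For distinct $i,j\notin J$,
$$\mathbb E\Big[\langle v_i,v_j\rangle\Big(1+\sum_t\Gamma_t(i,j)\Big)\,\Big|\,\Pi\Big]\le(1+\eta)\,\mathbb E\|\partial_i\partial_jf\|^2+C\gamma^2T\sum_t\mathbb E[I_t(i,j)\mid\Pi].$$

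*Proof.* Condition also on all entries of $y$ other than $y_i,y_j$. A label $ab$, with $a,b\in\{+,-,*\}$, refers to the string with $z_i=a$ and $z_j=b$. Write $\Gamma_t=\Gamma_t(i,j)$ and
$$\mathcal I=\sum_t\sum_{a,b=\pm}\mathbb E_{ab}I_t(i,j).$$
It suffices to prove the conditional bound $(1+\eta)\|\partial_i\partial_jf\|^2+C\gamma^2T\mathcal I$.

If $(y_i,y_j)=(a,b)$ and $w_iw_j>0$, then (2.1) gives, for $0\le t\le T$,
$$w_iw_j\prod_{u>t}(1+\Gamma_u)=h_ih_j\,\lambda_t^{i,a}\lambda_t^{j,b}\prod_{u>t}\frac{\phi_u^{**}}{\phi_u^{ab}}.\tag{2.6}$$
If $w_iw_j=0$, both sides vanish.

*Step 1: replacing the sum by a product.* We use the identity
$$\prod_t(1+\Gamma_t)-1-\sum_t\Gamma_t=\sum_{t'<t}\Gamma_{t'}\Gamma_t\prod_{u>t}(1+\Gamma_u).$$
Let $\Delta_t=|\pi_{t,ij}-\pi_{t,i}\pi_{t,j}|$. By (2.5) and (2.6),
$$w_iw_j|\Gamma_{t'}\Gamma_t|\prod_{u>t}(1+\Gamma_u)\le C\Delta_{t'}\Delta_t\prod_{u>t}\frac{\phi_u^{**}}{\phi_u^{ab}}.$$
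Under $\mathbb P_{ab}$, the last product has conditional mean one given $M_1,\dots,M_t$. Also $\sum_{t'<t}\Delta_{t'}\Delta_t\le T\sum_t\Delta_t^2$. By (2.2), replacing $1+\sum_t\Gamma_t$ by $\prod_t(1+\Gamma_t)$ therefore changes the expectation by at most $C\gamma^2T\mathcal I$.

*Step 2: evaluating the product.* The vector $h_ic_i$ does not depend on $y_i$, and $h_jc_j$ does not depend on $y_j$. Taking $t=0$ in (2.6) and averaging over $(y_i,y_j)$ gives
$$\mathbb E\Big[\langle v_i,v_j\rangle\prod_t(1+\Gamma_t)\Big]=\mathbb E_{**}\big\langle\partial_j(h_ic_i),\ \partial_i(h_jc_j)\big\rangle.\tag{2.7}$$
The product rule gives
$$\|\partial_j(h_ic_i)\|\le\|\partial_i\partial_jf\|+\gamma|\partial_jh_i|,\tag{2.8}$$
and likewise with $i,j$ exchanged. The integrand in (2.7) vanishes unless $h_i>0$ for some value $b_0$ of $y_j$ and $h_j>0$ for some value $a_0$ of $y_i$. Call this event $\mathcal E$.

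*Step 3: controlling the cutoffs.* Under $\mathbb P_{**}$, all nine numbers $\phi_t^{ab}$ are almost surely positive. For $a,b=\pm$, set
$$\rho_t^{ab}=\frac{\phi_t^{*b}\phi_t^{a*}}{\phi_t^{**}\phi_t^{ab}},\qquad H_t^{ab}=\sum_{u\le t}\log\rho_u^{ab},\qquad D_t=\max_{a,b=\pm}\Big|1-\sqrt{\rho_t^{ab}}\Big|.$$
Let $\mathcal A_t$ be the event that $\Phi_{t-1}^{**}\le3\Phi_{t-1}^{ab}$ for all $a,b=\pm$, and put $D=\sum_t\mathbf 1_{\mathcal A_t}D_t$.

By (2.1) and (2.2),
$$\mathbb E_{**}\Big[\big(1-\sqrt{\rho_t^{ab}}\big)^2\,\Big|\,M_{t-1}\Big]\le q^{-2}I_t(i,j),$$
where the right side is evaluated at $(y_i,y_j)=(a,b)$. On $\mathcal A_t$, the law of the past can be changed from $\mathbb P_{**}$ to $\mathbb P_{ab}$ at the cost of a factor $3$. Hence
$$\mathbb E_{**}D^2\le T\sum_t\mathbb E_{**}[\mathbf 1_{\mathcal A_t}D_t^2]\le CT\mathcal I.\tag{2.9}$$

We claim that $|\partial_jh_i|\le CD$ and $|\partial_ih_j|\le CD$ on $\mathcal E$. This is clear if $D>1/12$, so assume $D\le1/12$.

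The event $\mathcal A_1$ always holds. Suppose that $\mathcal A_1,\dots,\mathcal A_t$ hold. Then $|\log\rho_u^{ab}|\le3D_u$ for $u\le t$, so $|H_t^{ab}|\le3D\le1/4$. Direct cancellation gives
$$\frac{\Phi_t^{**}}{\Phi_t^{ab}}=\frac{\Phi_t^{*b_0}}{\Phi_t^{ab_0}}\cdot\frac{\Phi_t^{a_0*}}{\Phi_t^{a_0b}}\cdot\exp\big(H_t^{ab}-H_t^{ab_0}-H_t^{a_0b}\big).$$
On $\mathcal E$, each of the first two factors is at most $e^{2\zeta}$. The product is thus at most $e^{4\zeta+3/4}<3$, so $\mathcal A_{t+1}$ holds. By induction, $|H_t^{ab}|\le3D$ for all $t$.

Finally,
$$\log\frac{\Phi_t^{*b}}{\Phi_t^{ab}}=H_t^{ab}+\log\frac{\Phi_t^{**}}{\Phi_t^{a*}},$$
and the last term does not involve $b$. Changing $y_j$ therefore changes $\Lambda_i$ by at most $6D$, and $h_i$ by at most $6D/\zeta$. The argument for $h_j$ is symmetric, which proves the claim.

By (2.8) and (2.9), the right side of (2.7) is at most
$$\mathbb E_{**}\big(\|\partial_i\partial_jf\|+C\gamma D\big)^2\le(1+\eta)\|\partial_i\partial_jf\|^2+C\gamma^2T\mathcal I.$$
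Together with Step 1, this proves the lemma. ∎

**Lemma 2.4.** The score $\xi=\sum_iv_i$ satisfies
$$\mathbb E\|\xi\|^2\le(1+6\eta)\Big[\Big(1+\frac{Tp}{q}\Big)V+W\Big]+C\gamma^2T^2s.$$

*Proof.* Since every $\Gamma_t$ is positive semidefinite,
$$\|\xi\|^2\le\sum_{i,j}\langle v_i,v_j\rangle\Big(1+\sum_t\Gamma_t(i,j)\Big).$$
By (2.5) and $w_i^2\le e^{4\zeta}$, the diagonal terms contribute at most $(1+6\eta)(1+Tp/q)V$ in expectation. By Lemmas 2.3 and 2.1, the other terms contribute at most $(1+\eta)W+C\gamma^2T^2s$. ∎

### 2.3. The main theorem

**Theorem 2.5.** For every $\varepsilon\in(0,1/2]$ there is $\delta(\varepsilon)>0$ with the following property. Consider an $s$-bit algorithm that runs for $K\ge1$ iterations under rule (U) or (B), where $0<l\le1-\varepsilon$. Suppose that
$$(1+R)\,s\le\delta(\varepsilon)\,V/\gamma^2,\tag{2.10}$$
and put $\sigma^2=V/(1+R+W/V)$. Then
$$\mathbb E\|\hat f-f(y)\|^2\ge(1-\varepsilon)\,\sigma^2.\tag{2.11}$$
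If $f$ is affine, then $\sigma^2=V/(1+R)$, and also
$$\mathbb P\big(\|\hat f-f(y)\|\le\theta\sigma\big)\le\theta+\varepsilon\qquad\text{for all }\theta\in[0,1].\tag{2.12}$$

*Proof.* We will choose $\eta\le\varepsilon/5$ small in terms of $\varepsilon$, and then $\delta\le1$ small in terms of $\eta$.

*Reduction to Subsection 2.2.* Group the iterations into $T=\lceil K/L\rceil$ rounds of at most $L=\lceil\eta/l\rceil$ iterations, and put $p=(1+\eta)Ll$. Either $L=1$ and $l\ge\eta$, or $\eta\le Ll\le2\eta$. In both cases $p\in[\eta,1-\eta]$ and
$$1+\frac{Tp}{q}\le\big(1+O(\eta/\varepsilon)\big)(1+R),\qquad T\le C(1+R).\tag{2.13}$$
For $L=1$ this follows from $q\ge(1-l)(1-\eta/\varepsilon)$. For $L>1$ it follows from $TLl\le R+2\eta$ and $q\ge1-3\eta$.

A simulator receives, in each round, one set $\tau$ drawn by rule (B) with probability $p$. From its seed it draws dummy index sets for the iterations of that round, using the original rule. It maps their union into $\tau$ by a uniformly random injection and feeds the image sets to the algorithm. If the union is larger than $\tau$, it records a failure in one extra bit and eventually outputs $\mathbb Ef$.

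Given its size, $\tau$ is uniform, so the injection is uniform as a map into $[N]$. Both sampling rules are invariant under permutations. Thus the simulator and the algorithm can be coupled to agree unless a failure occurs. Failure is independent of $y$. Comparing both set sizes with $(1+\eta/2)LlN$, Hoeffding's inequality bounds its probability by $2Te^{-\eta^4N/2}$.

Since $V\le N\gamma^2$, condition (2.10) gives $1+R\le\delta N$. In particular $N\ge1/\delta$, and the failure probability is at most $\eta/N$ for small $\delta$. Each $\partial_j$ is a contraction in $L^2$, so $W\le NV$ and $\sigma^2\ge V/(2N)$. The Efron–Stein inequality [16] gives $\mathbb E\|f-\mathbb Ef\|^2\le V$. Hence failure adds at most $2\eta\sigma^2$ to the mean-square error and changes probabilities by at most $\eta$.

It remains to treat the simulator with its seed fixed. By (2.10), (2.13), and Lemmas 2.2 and 2.4, for small $\delta$,
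$$\mathbb EZ\ge(1-2\eta)V,\qquad\mathbb E\|\xi\|^2\le\big(1+O(\eta/\varepsilon)\big)\frac{V^2}{\sigma^2}.\tag{2.14}$$

*Mean-square error.* Apply (2.3) to $F=\langle c_i,f(y)-\hat f\rangle$, for which $\partial_iF=\|c_i\|^2$. Summing over $i$ gives
$$\mathbb EZ=\mathbb E\langle\xi,f-\hat f\rangle.$$
The Cauchy–Schwarz inequality and (2.14) yield $\mathbb E\|f-\hat f\|^2\ge(1-O(\eta/\varepsilon))\sigma^2$. This proves (2.11) for small $\eta$.

*Error in probability.* Let $f$ be affine, and let $\mathcal B=\{\|f-\hat f\|\le\theta\sigma\}$. Let $\mathcal P$ be the projection onto the ball of radius $\theta\sigma+2\gamma$ about the origin. Apply (2.3) to $F=\langle c_i,\mathcal P(f(y)-\hat f)\rangle$.

The projection is monotone, so $\partial_iF\ge0$. On $\mathcal B$, both values of $y_i$ give points inside the ball, so $\partial_iF=\|c_i\|^2$. Therefore
$$\mathbb E[Z\mathbf 1_{\mathcal B}]\le\mathbb E\langle\xi,\mathcal P(f-\hat f)\rangle\le(\theta\sigma+2\gamma)\,(\mathbb E\|\xi\|^2)^{1/2}.$$
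Since $Z\le e^{2\zeta}V$, (2.14) shows that the left side is at least $(\mathbb P(\mathcal B)-3\eta)V$. Also $\gamma/\sigma\le\sqrt\delta$ by (2.10). Hence
$$\mathbb P(\mathcal B)\le3\eta+(\theta+2\sqrt\delta)\big(1+O(\eta/\varepsilon)\big),$$
which gives (2.12) for small $\eta$ and $\delta$. ∎

**Remark 2.6.** For affine $f$, unlimited memory gives the optimal error $V(1-l)^K$, because only the items never seen remain unknown. Under (2.10), the $K$ iterations are worth no more than one iteration with odds $R$ of seeing each item. With small memory the odds $l/(1-l)$ add, whereas with large memory the probabilities $1-l$ multiply.

**Remark 2.7.** For the parity $f=\prod_iy_i$ we have $V=N$, $W=N(N-1)$ and $\gamma=1$, so $\sigma^2=N/(N+R)$. Predicting parity with a constant advantage from $K\ge N$ single samples therefore requires $Ks=\Omega(N^2)$. This is the parity bound of [5], here without logarithmic factors.

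## 3. Two matching algorithms

In this section $f(y)=f_0+\sum_iy_ic_i$ is affine. Both algorithms keep a running sum in $\mathbb R^d$. Rounding the coordinates of the $c_i$ to multiples of $\gamma(NKd)^{-10}$ lets this sum be stored in $O(d\log(NKd))$ bits and changes the output by at most $\gamma(NKd)^{-9}$. The theorems below omit this rounding error.

### 3.1. Averaging

**Algorithm 3.1 (Averaging).**

1. Set $u=0$.
2. For $k=1,\dots,K$, add $\sum_{i\in\tau_k}y_ic_i$ to $u$.
3. Return $\hat f=f_0+u/(1-l+Kl)$.

**Theorem 3.1.** Under rule (U) or (B), Algorithm 3.1 has $\mathbb E\|\hat f-f(y)\|^2=V/(1+R)$.

*Proof.* The number $K_i$ of appearances of item $i$ is binomial with parameters $K$ and $l$. With $a=1-l+Kl$, we have $\mathbb EK_i=Kl$ and $\mathbb EK_i^2=aKl$. The signs are independent, centered and independent of the sampling, so
$$\mathbb E\|\hat f-f\|^2=\sum_i\|c_i\|^2\,\mathbb E\Big(1-\frac{K_i}{a}\Big)^2=V\Big(1-\frac{Kl}{a}\Big)=\frac{V}{1+R}.\qquad∎$$

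### 3.2. A rolling checklist

To obtain $f$ exactly, it suffices to count each item once. Working through the items in groups is the natural coupon-collecting strategy in the model of [14]. Letting the groups overlap in time saves a logarithmic factor.

**Algorithm 3.2 (Rolling checklist).** The input is a group size $S\in[N]$, where $N\ge2$. A phase consists of $\lceil2/l\rceil$ iterations, and $U=\lceil\log_2N\rceil+1$.

1. Split $[N]$ into $\lceil N/S\rceil$ groups of size at most $S$. Start with an empty list and $u=0$.
2. At the start of phase $j\le\lceil N/S\rceil$, put the indices of group $j$ on the list.
3. Whenever a listed item $i$ appears, add $y_ic_i$ to $u$ and delete $i$ from the list.
4. After $\lceil N/S\rceil+U$ phases, return $f_0+u$.

**Theorem 3.2.** Under rule (U) or (B), Algorithm 3.2 takes $O((N/S+\log N)/l)$ iterations. With probability at least $1-1/N$, it counts every item exactly once, and its list always fits in $O(S+\log^3N)$ bits.

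*Proof.* Under either rule, one iteration misses $k$ given items with probability at most $(1-l)^k$. Thus $a$ phases miss them with probability at most $4^{-ak}$.

Call the number of phases completed since a group was listed its age. The probability that some item is still listed at age $U$ is at most $N4^{-U}\le1/(4N)$.

Put $k_a=\lceil2eS4^{-a}\rceil+3U$. A given group has at least $k_a$ listed items at age $a$ with probability at most
$$\binom S{k_a}4^{-ak_a}\le\Big(\frac{eS4^{-a}}{k_a}\Big)^{k_a}\le2^{-3U}.$$
There are at most $N$ groups and $U\le N$ ages below $U$. So, with probability at least $1-1/N$, none of these events occurs.

On this event every item is counted, and at any time the unfinished groups have distinct ages below $U$. A subset of at most $\alpha S$ elements of a group can be coded in $O(1+S\sqrt\alpha)$ bits, and each further element costs $O(\log N)$ bits. The list therefore needs
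$$\sum_{a=0}^{U-1}O\big(S2^{-a}+U\log N\big)=O(S+\log^3N)$$
bits. ∎

**Remark 3.3.** Suppose that the $\|c_i\|$ are comparable, $1/N\le l\le1/2$, and
$$d\log(Nd)+\log^3N\ll s\le N/\log N.$$
While $1+R$ is at most a small multiple of $N/s$, the optimal mean-square error is of order $V/(1+R)$. Once $R$ is a large multiple of $N/s$, Algorithm 3.2, stopped if its list overflows, finds $f$ with high probability. The Monte Carlo rate and finite termination are thus separated by only a constant factor in time.

## 4. Applications to linear systems

### 4.1. Inconsistent systems with sampled or missing rows

Let $\mathbf A$ have rank $r\ge1$ and coherence
$$\mu=\frac mr\max_i\|\mathbf A\mathbf A^\dagger\mathbf e_i\|^2.$$
The items are the $m$ equations. We measure the error by $\|\mathbf A(\hat{\mathbf x}-\mathbf A^\dagger\mathbf b)\|^2$, which is the excess of the squared residual over its minimum.

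**Corollary 4.1.** Let $\mathbf b=\mathbf b_0+y$, with $\mathbf b_0$ fixed and $y$ uniform on $\{\pm1\}^m$. Consider an $s$-bit algorithm that receives equations under rule (U) or (B). It may know $\mathbf A$ and $\mathbf b_0$ in advance.

(a) If $0<\varepsilon\le1/2$, $l\le1-\varepsilon$ and $(1+R)s\le\delta(\varepsilon)m/\mu$, then
$$\mathbb E\|\mathbf A(\hat{\mathbf x}-\mathbf A^\dagger\mathbf b)\|^2\ge(1-\varepsilon)\frac r{1+R}.$$

(b) Suppose that $l\le1/2$ and that this expected error is at most $C_0re^{-c_0R}$ for every $K$, where $C_0,c_0>0$. Then $s\ge c\,m/\mu$, with $c>0$ depending only on $C_0$ and $c_0$.

*Proof.* The function $f(y)=\mathbf A\mathbf A^\dagger\mathbf b$ is affine with $c_i=\mathbf A\mathbf A^\dagger\mathbf e_i$. Thus $V=r$ and $V/\gamma^2=m/\mu$. Theorem 2.5 with $\hat f=\mathbf A\hat{\mathbf x}$ gives (a).

For (b), choose $R_0\ge1$ such that $C_0e^{-c_0R}<1/(2+2R)$ for all $R\ge R_0$. Since $l/(1-l)\le1$, some $K$ gives $R\in[R_0,R_0+1]$. The conclusion of (a) with $\varepsilon=1/2$ fails for this $K$. Hence $(R_0+2)s>\delta(1/2)m/\mu$. ∎

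**Remark 4.2.** For single-row sampling, $R=K/(m-1)$. If $\mu$ is bounded and $s\ll m$, the Monte Carlo rate is therefore optimal up to $K$ of order $m^2/s$, although a typical row has by then been read about $m/s$ times. Part (b) shows that the storage of order $m$ in [4, 19] is necessary for their rates under uniform sampling, up to the word length.

Algorithm 3.1 attains $r/(1+R)$ when $\mathbf A$ is known. When it is not, Algorithm 3.2 can accumulate the normal equations in $O(n^2)$ numbers. It then returns $\mathbf A^\dagger\mathbf b$ with high probability after $O(m^2/S+m\log m)$ row reads.

### 4.2. Consistent systems with missing entries

Now each iteration is a sweep over the matrix in which every entry is visible independently with probability $l$. For $\mathbf Y\in\{\pm1\}^{n\times n}$, consider
$$\mathbf A=\begin{pmatrix}\mathbf I&\mathbf Y/\sqrt n\\\mathbf 0&\mathbf I\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}\mathbf 0\\\mathbf 1/\sqrt n\end{pmatrix},\tag{4.1}$$
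where $\mathbf 1$ is the all-ones vector. This system is nonsingular, and $\|\mathbf b\|=1$.

**Corollary 4.3.** Let $0<\varepsilon\le1/2$, $l\le1-\varepsilon$ and $(1+R)s\le\delta(\varepsilon)n^2$. For uniformly random $\mathbf Y$, every $s$-bit algorithm satisfies
$$\mathbb E\|\hat{\mathbf x}-\mathbf A^{-1}\mathbf b\|^2\ge\frac{1-\varepsilon}{1+R}.$$
If $\varepsilon\le1/8$ and $n$ is large enough, then for each such algorithm there is a system (4.1) with condition number at most $16$ on which
$$\mathbb P\Big(\|\hat{\mathbf x}-\mathbf A^{-1}\mathbf b\|>\frac1{4\sqrt{1+R}}\Big)\ge\frac12.$$

*Proof.* The items are the $n^2$ entries of $\mathbf Y$. The other entries are fixed, and their erasures can be included in the seed. The solution has blocks $-\mathbf Y\mathbf 1/n$ and $\mathbf 1/\sqrt n$. It is affine in $\mathbf Y$, with $V=1$ and $\gamma=1/n$, so (2.11) gives the first claim.

Since $\|\mathbf Y\|/\sqrt n\to2$ in probability [20], the event $\|\mathbf Y\|\le3\sqrt n$ has probability at least $3/4$ for large $n$. On this event $\|\mathbf A\|\le4$ and $\|\mathbf A^{-1}\|\le4$. By (2.12) with $\theta=1/4$, an error of at most $1/(4\sqrt{1+R})$ has probability at most $3/8$. Its conditional probability on the event is therefore at most $1/2$, and the same holds for some fixed $\mathbf Y$ in the event. ∎

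**Remark 4.4.** For fixed $l$, a solver that stores a bounded number of vectors in $O(\log n)$-bit words cannot improve on the Monte Carlo rate for (4.1) during $\Omega(n/\log n)$ sweeps. This holds even if only one percent of the entries is missing in each sweep. Conversely, for any matrix of order $n$, Algorithm 3.2 forms an exact matrix–vector product with high probability in $O((n^2/S+\log n)/l)$ sweeps. One such product solves (4.1), and repeated products allow PLSS to be run unchanged.

## 5. Conclusions

We have determined how memory limits a solver that receives independent, uniformly random parts of its data.

- For a linear target with comparable coefficients, averaging is optimal, including the constant, while $(1+R)s=o(N)$.
- In the memory range of Remark 3.3, finite termination becomes possible when $R$ is of order $N/s$.
- For incoherent least-squares problems, $N$ is the number of rows. With missing entries, $N$ is of the order of the number of entries, even for consistent, well-conditioned systems.

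The lower bound does not apply when a solver can request an item and be sure to receive it, since it can then make an exact pass. We have not treated nonuniform or dependent sampling, and we have not determined the constant in the threshold $N/s$.
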